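# Sharp Convergence Rates for Deterministic Decoding in Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder with a deterministic decoder (DD-VAE) is trained through a relaxation of its evidence lower bound at a temperature $\tau$. Polykovskiy and Vetrov (2020) bounded the reconstruction error of the relaxed optimum by $O(1/\lambda)$, where $\lambda=\log(1/\tau)$. We determine the true rate for all eight proposal distributions they consider. If the proposal vanishes to order $k>0$ at the edge of its support, flexible networks have error of exact order $\lambda^{-1-1/k}$, for every finite data distribution and in every latent dimension. For uniform proposals the error is $O(\tau)$. For unrestricted models we also find the leading constant, show that uniform proposals give an exactly optimal lossless model at positive temperature, and obtain the order $1/(\lambda\log\lambda)$ for Gaussian proposals. Without flexibility, a weak margin condition gives the rate $o(1/\lambda)$, which is best possible.

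## 1 Introduction

A variational autoencoder (Kingma and Welling, 2014) represents an object by a distribution of latent codes. When its decoder is powerful and stochastic, these codes may carry little information. To prevent this, Polykovskiy and Vetrov (2020) introduced DD-VAE, whose decoder always emits the token of highest score.

The objective of DD-VAE is finite only for lossless models, so training uses a smooth surrogate with a temperature $\tau$. The main theorem of Polykovskiy and Vetrov states that limits of optimal encoders for the surrogate are optimal for the original objective, and that the error rate is $O(1/\log(1/\tau))$. This bound decays slowly and is the same for all proposals. Their experiments, however, show a difference: uniform proposals separate, while tricube proposals keep small overlaps.

In this paper, we show that the rate is set by the behavior of the proposal at the edge of its support. We make three contributions:

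- For flexible networks, we prove matching upper and lower bounds for kernels that vanish at the edge, and an $O(\tau)$ bound for the uniform kernel. The exponents do not depend on the latent dimension (Theorem 2).
- For unrestricted models, we compute the leading constant, prove that the relaxation is exact for the uniform kernel, and settle the rate for Gaussian proposals, which the earlier theorem excludes (Theorem 3).
- For arbitrary models, we improve $O(1/\lambda)$ to $o(1/\lambda)$ under a weaker margin condition than the earlier proof uses, and to $O(\lambda^{-1-\epsilon})$ for standard networks (Theorem 1). Neither bound can be improved, and the margin condition cannot be dropped.

**Table 1.** Error rate of an optimal unrestricted model, with $\lambda=\log(1/\tau)$.

| Proposal | Order $k$ | Earlier bound | True order |
|---|---|---|---|
| Uniform | 0 | $O(1/\lambda)$ | $0$ for small $\tau$ |
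| Triangular, Epanechnikov, cosine | 1 | $O(1/\lambda)$ | $\lambda^{-2}$ |
| Quartic | 2 | $O(1/\lambda)$ | $\lambda^{-3/2}$ |
| Triweight, tricube | 3 | $O(1/\lambda)$ | $\lambda^{-4/3}$ |
| Gaussian | – | none | $1/(\lambda\log\lambda)$ |

## 2 Convergence Rates of DD-VAE

We first recall the model. Section 2.1 relates bounded support proposals to box packings, Section 2.2 describes the relaxation, and Section 2.3 states the results.

The data distribution is supported on a set $\chi$ of at least two sequences of length at most $L$ over a finite vocabulary $V$. The probabilities are $p_x\ge p_{\min}>0$. No sequence is a proper prefix of another, as is the case with a fixed length or an end token. An encoder $\phi\in\Phi$ assigns to $x$ a density $q_x=q_\phi(\cdot\mid x)$ on $\mathbb R^d$. For a prior $p(z)$, put
$$f_x=p_xq_x,\qquad F(\phi)=\sum_x p_x\,\mathcal{KL}(q_x\,\|\,p(z)).$$

A decoder $\theta\in\Theta$ assigns to each prefix $w$ a probability vector of scores $(\pi_{w,s}(z))_{s\in V}$, measurable in $z$. The *margins* of $x$ are
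$$m_{x,i,s}(z)=\pi_{x_{<i},x_i}(z)-\pi_{x_{<i},s}(z),\qquad i\le|x|,\ s\ne x_i .$$
There are at most $M=L(|V|-1)$ of them, and $m_x(z)$ denotes the smallest. The decoder outputs $x$ exactly when $m_x(z)>0$. Let $\mathbb P$ be the law of $(x,z)$ when $x$ is drawn from the data and $z\sim q_x$. The sequence-wise error rate and its minimum over all decoding rules are
$$\Delta(\theta,\phi)=\mathbb P(m_x(z)\le0),\qquad \Delta(\phi)=\int\Big(\sum_xf_x-\max_xf_x\Big)dz .$$

The evidence lower bound (ELBO) $\mathcal L_*(\theta,\phi)$ equals $-F(\phi)$ if $\Delta(\theta,\phi)=0$, and $-\infty$ otherwise. Let $\Omega$ be the set where it is finite, and let $F^*=-\sup\mathcal L_*$.

### 2.1 Bounded support proposals and box packings

A *kernel of order* $k\ge0$ is an even probability density $K$ that is continuous and positive on $(-1,1)$, vanishes elsewhere, and satisfies $K(1-u)\sim c_Ku^k$ as $u\downarrow0$, with $c_K>0$. *Kernel proposals* have the form
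$$q_x(z)=\prod_{j=1}^dq_{xj}(z_j),\qquad q_{xj}(z_j)=\frac1{\sigma_{xj}}K\Big(\frac{z_j-\mu_{xj}}{\sigma_{xj}}\Big).$$
The support of $q_x$ is the box $B_x=\prod_j[a_{xj},b_{xj}]$ with endpoints $\mu_{xj}\mp\sigma_{xj}$. With these proposals, the prior is either $\mathcal N(0,I)$ or uniform on $[-1,1]^d$. In the second case all boxes must lie in the cube.

We call $B=(B_x)_x$ a *layout*, identify it with its vector of endpoints, and write $F(B)$ and $\Delta(B)$. With $\nu=\int u^2K(u)\,du$, we have $F=\sum_jF_j$, where, for the Gaussian and the uniform prior respectively,
$$F_j=\sum_xp_x\big(\tfrac12\mu_{xj}^2+\tfrac\nu2\sigma_{xj}^2-\log\sigma_{xj}\big)+\text{const},\qquad F_j=-\sum_xp_x\log\sigma_{xj}+\text{const}.\tag{1}$$
Thus $F$ is smooth and convex on the convex set of layouts, and its sublevel sets are compact.

A layout has $\Delta(B)=0$ exactly when it is a *packing*, meaning that its boxes have disjoint interiors. Packings form a nonempty closed set of layouts, so an *optimal packing*, one minimizing $F$, exists.

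In a packing, coordinate $j$ *separates* $x$ and $y$ if their $j$-th intervals have disjoint interiors. Every pair is separated by some coordinate. A *face contact* is a triple $\kappa=(x,y,j)$ such that $b_{xj}=a_{yj}$ and no other coordinate separates $x$ and $y$. For a displacement $h$ of the endpoints, let $\delta_\kappa(h)$ be the positive part of the resulting change in $b_{xj}-a_{yj}$.

For $k>0$, face contacts determine the leading constant of the error. Write $\zeta=(z_i)_{i\ne j}$ and put
$$\alpha_x(\zeta)=\frac{p_xc_K}{\sigma_{xj}^{k+1}}\prod_{i\ne j}q_{xi}(z_i),\qquad \omega_\kappa=\frac1{k+1}\int_{S_\kappa}\big(\alpha_x^{-1/k}+\alpha_y^{-1/k}\big)^{-k}d\zeta .$$
Here $S_\kappa=\{\alpha_x\alpha_y>0\}$ is the open common face, which is a point of measure one if $d=1$. Define
$$W(h)=\sum_\kappa\omega_\kappa\,\delta_\kappa(h)^{k+1},\qquad \Gamma=\sup\{-\nabla F(B^*)\cdot h:\ W(h)\le1\}.\tag{2}$$
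The supremum is over optimal packings $B^*$, with $W$ computed at $B^*$, and over *admissible* $h$, those for which $B^*+th$ is a layout for small $t>0$.

### 2.2 The relaxed ELBO

For $\tau\in(0,1)$, the relaxation of Polykovskiy and Vetrov is $\mathcal L_\tau=-R_\tau-F$, where
$$R_\tau(\theta,\phi)=\sum_x\int f_x\ell_x\,dz,\qquad \ell_x=\sum_{i,s}\ell(m_{x,i,s}),\qquad \ell(u)=\log\big(1+(\tau^{-1}-1)e^{-u/\tau}\big).$$
The function $\ell$ is positive, decreasing, convex and $1/\tau$-Lipschitz. For $u\ge0$,
$$\ell(0)=\lambda,\qquad \ell(-u)\le\lambda+u/\tau,\qquad \ell(u)\le e^{\lambda-u/\tau},\qquad \ell(2\tau\lambda)\le\tau.\tag{3}$$
In particular, $R_\tau(\theta,\phi)\ge\lambda\Delta(\theta,\phi)$.

Let $(\theta_\tau,\phi_\tau)$ be any maximizer of $\mathcal L_\tau$. We study its error $\Delta_\tau=\Delta(\theta_\tau,\phi_\tau)$ and, when $\Omega\ne\emptyset$, the gap $G_\tau=\max\mathcal L_\tau-\sup\mathcal L_*$. They satisfy
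$$G_\tau+\lambda\Delta_\tau\le G_\tau+R_\tau(\theta_\tau,\phi_\tau)=F^*-F(\phi_\tau).\tag{4}$$

Limits are taken as $\tau\to0$ along temperatures at which maximizers exist. Positive constants $c,C$, and those implicit in $O$ and $\asymp$, may depend on the data and the model but not on $\tau$.

### 2.3 Convergence of the maximizers of $\mathcal L_\tau$

We begin with arbitrary proposals and two assumptions.

**(A1)** $\Omega\ne\emptyset$, $\Phi$ is compact, and each $q_x$ is continuous in $\phi$ in total variation. Whenever $\Delta(\phi)=0$, some $\theta\in\Theta$ has $\Delta(\theta,\phi)=0$.

**(A2)** For some maximizer of $\mathcal L_*$, $\ \mathbb P(m_x(z)\le u)=o(1/\log(1/u))$ as $u\downarrow0$.

A model with kernel proposals is *subanalytic* if $\Phi$ is a subanalytic set and the maps $\phi\mapsto(\mu,\sigma)$ and $z\mapsto\pi_{w,s}(z)$ are continuous and subanalytic. This covers networks built from sums, products, ReLU, $\exp$, $\tanh$, sigmoids and softmax, with weights in a box.

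**Theorem 1.** *Assume (A1).*

*(a) Under (A2), $\Delta_\tau=o(1/\lambda)$ and $G_\tau\to0$. Every limit point of $\phi_\tau$ is the encoder of a maximizer of $\mathcal L_*$.*

*(b) A subanalytic model satisfies (A2), and $\Delta_\tau=O(\lambda^{-1-\epsilon})$ for some $\epsilon>0$.*

*Proof.* See Appendix A. ∎

Assumption (A1) is contained in the hypotheses of the earlier theorem. Its proof also uses, in its Lemma 1, that the margins of a lossless model have bounded densities. That gives $\mathbb P(m_x(z)\le u)=O(u)$, which is stronger than (A2). Section 4.3 shows that some condition of this kind is needed.

To identify the exponent, we ask that the networks can represent one optimal solution. A model with kernel proposals is *flexible* if there is an optimal packing $B^*$ with two properties.

**(F1)** The encoder realizes every layout in a neighborhood of $B^*$.

**(F2)** There are Lipschitz logits $g_{w,s}(z)$ such that
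$$g_{x_{<i},x_i}(z)-g_{x_{<i},s}(z)\ge c\,\mathrm{dist}(z,\partial B^*_x)\qquad\text{for all }x,\ i,\ s\ne x_i\text{ and }z\in B_x^*,$$
and $\Theta$ contains the decoder $\theta(\eta)$ with scores $\mathrm{softmax}(\eta g_w)$ for every $\eta\in(0,1]$.

**Theorem 2.** *Consider a flexible model with a kernel of order $k$, either prior, and any $d\ge1$. If $k>0$, then*
$$\Delta_\tau\asymp\Delta(\phi_\tau)\asymp\lambda^{-1-1/k},\qquad G_\tau\asymp F^*-F(\phi_\tau)\asymp\lambda^{-1/k}.$$
*If $k=0$, then $\Delta_\tau=O(\tau)$ and $|G_\tau|=O(\tau\lambda)$. In both cases the layouts of $\phi_\tau$ approach the compact set of optimal packings.*

*Proof.* See Appendix B. ∎

Fixed networks with bounded weights can be flexible. A table of endpoints gives (F1). A ReLU network with a scalable output layer gives (F2), through
$$g_{w,s}(z)=\sum_{y\text{ begins with }ws}\Big(\min_j\min\{z_j-a^*_{yj},\,b^*_{yj}-z_j\}\Big)_+ .$$
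For the uniform prior, (F1) requires that endpoints can reach the boundary of the cube. Clipping allows this, whereas the $\tanh$ transformation of the original model does not.

Finally, a model is *unrestricted* if the encoder realizes all permitted values of $(\mu,\sigma)$ and $\Theta$ contains all measurable scores.

**Theorem 3.** *In the following unrestricted models, $\mathcal L_\tau$ has a maximizer for every $\tau$.*

*(a) For a kernel of order $k>0$, we have $0<\Gamma<\infty$ and*
$$\Delta_\tau\sim\Delta(\phi_\tau)\sim\Big(\frac{\Gamma}{2(k+1)\lambda}\Big)^{1+1/k},\qquad G_\tau\sim2k\lambda\Delta_\tau .$$

*(b) For a kernel of order $0$, there is $\tau_0>0$ such that for $\tau\le\tau_0$ every maximizer of $\mathcal L_\tau$ maximizes $\mathcal L_*$. In particular, $\Delta_\tau=0$. For the uniform kernel and the uniform prior, one can take $\tau_0=p_{\min}/4$.*

*(c) For factorized Gaussian proposals and the Gaussian prior,*
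$$\Delta_\tau\asymp\Delta(\phi_\tau)\asymp\frac1{\lambda\log\lambda}.$$

*Proof.* See Appendix C. ∎

The earlier theorem obtains an optimal model by passing to a limit and refitting the decoder. Part (b) needs neither step. In part (c) the set $\Omega$ is empty, yet the error still decays faster than $1/\lambda$.

## 3 Related Work

The model, the relaxation and the $O(1/\lambda)$ bound are due to Polykovskiy and Vetrov (2020). Theorem 1(a) refines their comparison argument. We know of no later improvement of their bound. Argmax flows (Hoogeboom et al., 2021) and Voronoi dequantization (Chen et al., 2022) also decode deterministically, but they make the supports disjoint by construction.

Inequality (4) presents the relaxation as a penalty method with weight $\lambda$. The link between calmness and exact penalties, which underlies Theorem 3(b), is classical (Burke, 1991). So is the use of the Łojasiewicz inequality for subanalytic penalties, which goes back to Warga and Dedieu; see Luo et al. (1996).

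Penalty rates are commonly derived from Hölder bounds on the distance to the feasible set (for example, Chen et al., 2024). That route is not sharp here. Two boxes that overlap to depth $\delta$ at a corner have error of order $\delta^{d(k+1)}$, so for $d\ge2$ such bounds yield at best the rate $\lambda^{-1-1/(d(k+1)-1)}$. Our main step, Lemma 3, removes the dimension by showing that only face contacts matter near an optimal packing. The description of packings through their coordinate projections is standard (Fekete and Schepers, 2004).

As $\tau\to0$, $\ell(\tau\lambda u)/\lambda$ tends to the hinge loss $(1-u)_+$. The factor $2$ in Theorem 3(a) reflects the known fact that the minimal binary hinge risk is twice the Bayes error. The last step of that proof adapts the usual comparison of excess risks (Zhang, 2004).

## 4 Examples

All examples use two equally likely one-token sequences, $V=\{0,1\}$, $d=1$ and the uniform prior. A decoder is specified by the margin $m(z)$ of token $1$ on $[-1,1]$.

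### 4.1 An explicit constant

Up to relabeling, the optimal packing is $[-1,0],[0,1]$. It has one face contact, with $\omega_\kappa=c_K/(k+1)$. By (1), $-\nabla F\cdot h\le\delta_\kappa(h)/2$ for admissible $h$, with equality when the intervals grow only at their common endpoint. Hence $\Gamma=\frac12\omega_\kappa^{-1/(k+1)}$. For the triangular kernel, Theorem 3(a) gives
$$\Delta_\tau\sim\frac1{32\lambda^2},\qquad G_\tau\sim\frac1{16\lambda}.$$

### 4.2 Theorem 1 is best possible

For $\phi=(D,v)\in[0,\frac14]^2$, put $l=e^v/2$. Encode token $1$ uniformly on $[-Dl,(1-D)l]$ and token $0$ on the mirror image. Then $\Delta(\phi)=D$ and $F(\phi)=\log4-v$.

Use the decoders $m(z)=\theta z$ with $\theta\in[0,1]$. Let $\Phi$ be a compact set whose only point with $D=0$ is $(0,0)$. Then (A1) and (A2) hold, and $F^*=\log4$. If $D\ge4\tau\lambda$, the choice $\theta=2\tau\lambda/(Dl)$ and (3) give
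$$\mathcal L_\tau(\theta,\phi)+F^*\ge v-6\lambda D-\tau.\tag{5}$$
For every decoder and every $\phi$, the left side is at most $v$.

Let $\varepsilon(\lambda)$ be any positive function tending to zero. For $n\ge1$ put $v_n=4^{-n}$ and $D_n=v_n/(24\lambda_n)$. Choose increasing $\lambda_n=\log(1/\tau_n)$ so large that $\varepsilon(\lambda_n)\le v_n/24$, $\tau_n<v_n/4$ and $D_n\ge4\tau_n\lambda_n$. Let $\Phi$ consist of $(0,0)$ and the points $(D_n,v_n)$.

At temperature $\tau_n$, the $n$-th encoder achieves more than $v_n/2$ in (5). Later encoders and $(0,0)$ achieve at most $v_n/4$. Therefore
$$\Delta_{\tau_n}\ge D_n\ge\varepsilon(\lambda_n)/\lambda_n,$$
and the rate $o(1/\lambda)$ cannot be improved.

Next take the subanalytic set $\Phi=\{(v^r,v):0\le v\le\frac14\}$, with an integer $r\ge2$. Substituting $v=(12\lambda)^{-1/(r-1)}$ in (5) shows that the optimal $v$ is at least $c\lambda^{-1/(r-1)}$. Thus $\Delta_\tau\ge c\lambda^{-1-1/(r-1)}$, and no single $\epsilon$ works for all models in Theorem 1(b).

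### 4.3 A margin condition is needed

Fix uniform proposals on $[-1,0]$ and $[0,1]$, and use the decoders
$$m(z)=z(|z|-\theta)\exp\big(-(|z|+2\theta)^{-2}\big),\qquad\theta\in[0,1],$$
with $m(0)=0$. The error rate is $\theta$, and $R_\tau=\int_0^1\ell(m(z))\,dz$. All stated hypotheses of the earlier theorem hold.

Put $t=\lambda^{-1/2}$. Where $|z|+2\theta\le t$, we have $|m|\le\tau$ and hence $|\ell(m)-\lambda|\le1$. So every $\theta\le0.1t$ has $R_\tau\ge0.8t(\lambda-1)$.

For $\theta=0.3t$, the loss is at most $\lambda+1$ on $[0,0.5t]$. Beyond this interval, $m\ge0.1t^2\tau^{1/1.21}\ge2\tau\lambda$ for small $\tau$. This decoder therefore has $R_\tau\le0.5t(\lambda+1)+\tau$.

It follows that $\Delta_\tau\ge0.1\lambda^{-1/2}$ for small $\tau$. Without a margin condition, even the bound $O(1/\lambda)$ can fail.

## 5 Discussion

The kernel determines how far the temperature must be lowered. For a flexible model to reach error $\varepsilon$, a uniform proposal needs only $\tau$ of order $\varepsilon$. A kernel of order $k>0$ needs $\log(1/\tau)$ of order $\varepsilon^{-k/(k+1)}$, and its optimal proposals overlap at every small temperature. This agrees with the contrast between uniform and tricube proposals that Polykovskiy and Vetrov observed.

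Like the earlier theorem, our results concern global maximizers and a fixed data distribution. The constants may depend on $d$ and on the data, although the exponents in Theorems 2 and 3 do not. The $O(\tau)$ estimate is only an upper bound, and the leading constant and the Gaussian rate are proved only for unrestricted models.

## Appendix A. Proof of Theorem 1

Two elementary estimates come first.

**Lemma 1.** *If $\Delta(\theta,\phi)=0$, then $R_\tau(\theta,\phi)\le M\lambda\,\mathbb P(m_x(z)\le2\tau\lambda)+M\tau$.*

*Proof.* Almost surely all margins are positive, so $\ell_x\le M\lambda$. Where $m_x>2\tau\lambda$, (3) gives $\ell_x\le M\tau$. ∎

**Lemma 2.** *On a compact set of layouts, $\Delta(B)\ge c\,\mathrm{vol}(B_x\cap B_y)^{k+1}$ for all $x\ne y$.*

*Proof.* Suppose $B_x\cap B_y$ has side lengths $s_j>0$, and consider the concentric box with sides $s_j/2$. Since $K(u)\asymp(1-|u|)^k$ on $(-1,1)$, both $f_x$ and $f_y$ are at least $c\prod_js_j^k$ on this box. Now use $\Delta(B)\ge\int\min(f_x,f_y)$. ∎

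**Proof of (a).** The function $\Delta(\phi)$ is continuous, and $F$ is lower semicontinuous because relative entropy is lower semicontinuous in total variation. By (A1),
$$F^*=\min\{F(\phi):\Delta(\phi)=0\},$$
and $\mathcal L_*$ has a maximizer.

Let $r_\tau$ be the value of $R_\tau$ at the maximizer in (A2). Then $G_\tau\ge-r_\tau$. Lemma 1 gives $r_\tau\to0$, since $\log(1/(2\tau\lambda))\sim\lambda$.

By (4), $\lambda\Delta_\tau\le F^*+r_\tau$, so every limit point $\widetilde\phi$ of $\phi_\tau$ has $\Delta(\widetilde\phi)=0$. Compactness and lower semicontinuity give $\liminf F(\phi_\tau)\ge F^*$. Also by (4),
$$0\le(G_\tau+r_\tau)+\lambda\Delta_\tau\le F^*-F(\phi_\tau)+r_\tau .$$
Both summands in the middle are nonnegative. Hence $G_\tau\to0$, $\lambda\Delta_\tau\to0$ and $F(\phi_\tau)\to F^*$. Lower semicontinuity then gives $F(\widetilde\phi)=F^*$, and (A1) supplies a lossless decoder for $\widetilde\phi$. ∎

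**Proof of (b).** We use two results from Bierstone and Milman (1988, Theorems 6.4 and 0.1).

- *Łojasiewicz inequality.* If $f$ and $g$ are continuous subanalytic functions on a compact subanalytic set, and $f$ vanishes wherever $g$ does, then $|f|\le C|g|^\gamma$ for some $\gamma>0$.
- *Uniformization.* A compact subanalytic set is the image, under an analytic map, of a compact analytic manifold of the same dimension.

Take a maximizer of $\mathcal L_*$. On $B_x$, the function $m_x$ is continuous and positive almost everywhere. If it has no zeros there, it is bounded below by a positive constant.

Otherwise its zero set $Z\subset B_x$ is a compact subanalytic null set, so it has dimension at most $d-1$. By uniformization, $O(t^{1-d})$ balls of radius $t$ cover $Z$, so the $t$-neighborhood of $Z$ has volume $O(t)$. The Łojasiewicz inequality gives $\mathrm{dist}(z,Z)\le Cm_x(z)^\gamma$ on $B_x$.

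Since the proposals are bounded, $\mathbb P(m_x(z)\le u)=O(u^\gamma)$ for some $\gamma>0$. This proves (A2), and Lemma 1 gives $r_\tau=O(\tau^c)$.

The function $(F^*-F)_+$ on $\Phi$ vanishes wherever $\sum_{x\ne y}\mathrm{vol}(B_x\cap B_y)$ does. Both functions are continuous and subanalytic. The Łojasiewicz inequality and Lemma 2 give $F^*-F(\phi)\le C\Delta(\phi)^\beta$ for some $\beta\in(0,1)$. By (4), $\lambda\Delta_\tau\le C\Delta_\tau^\beta+r_\tau$, and so
$$\Delta_\tau\le\max\big\{(2C/\lambda)^{1/(1-\beta)},\ 2r_\tau/\lambda\big\}.\qquad∎$$

## Appendix B. Proof of Theorem 2

In a flexible model, $\theta(1)$ is lossless on $B^*$, so $F^*$ is the value of an optimal packing. Lemma 3 limits how much an encoder can gain from overlaps. Lemma 4 constructs models that attain the corresponding order.

**Lemma 3.** *There is a constant $A$ such that every layout satisfies*
$$F^*-F(B)\le A\,\Delta(B)^{1/(k+1)}.$$

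*Proof.* Suppose instead that $F^*-F(B^n)>n\Delta(B^n)^{1/(k+1)}$ for a sequence of layouts. These lie in the compact set $\{F\le F^*\}$, and $\Delta(B^n)\to0$. A subsequence therefore converges to an optimal packing. So it suffices to prove the inequality in a neighborhood of an arbitrary optimal packing $B^*$.

Let $B$ be close to $B^*$. Put $\delta=\max_\kappa\delta_\kappa(B-B^*)$, where $\kappa$ runs over the face contacts of $B^*$, with $\delta=0$ if there are none. For a face contact $\kappa=(x,y,j)$, the intervals of $x$ and $y$ in $B$ overlap in length $\delta_\kappa$ in coordinate $j$, and in length at least $c$ in every other coordinate. By Lemma 2,
$$\Delta(B)\ge c\,\delta^{k+1}.\tag{6}$$

Fix a coordinate $j$ and form a hybrid layout. In all other coordinates, keep the intervals of $B^*$. In coordinate $j$, take the intervals of $B$, each shortened by $\delta/2$ at both ends. This layout is a packing, because each pair $x\ne y$ falls into one of three cases.

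1. A coordinate other than $j$ separates the pair in $B^*$. That coordinate is unchanged.
2. Only $j$ separates the pair in $B^*$, with a positive gap. The gap persists for $B$ close to $B^*$.
3. The pair forms a face contact in coordinate $j$. Its overlap in $B$ is at most $\delta$, and the shortening removes it.

The hybrid thus has $F\ge F(B^*)$, and it differs from $B^*$ only in coordinate $j$. Since $F_j$ is locally Lipschitz, (1) gives
$$F_j(B^*)\le F_j(B)+C\delta .$$
Summing over $j$ gives $F^*-F(B)\le Cd\,\delta$. Together with (6), this proves the claim. ∎

**Lemma 4.** *For small $\tau$, a flexible model has $G_\tau\ge c\lambda^{-1/k}$ if $k>0$, and $G_\tau\ge-C\tau\lambda$ if $k=0$.*

*Proof.* Let $B^*$ be as in (F1) and (F2). If the largest logit exceeds another by $u$, their softmax scores differ by at least $(1-e^{-u})/|V|$. Softmax is also Lipschitz. Hence, uniformly in $\eta\in(0,1]$, the decoder $\theta(\eta)$ satisfies
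$$m_x(z)\ge c_1\eta\,\mathrm{dist}(z,\partial B^*_x)\ \text{ on }B_x^*,\qquad m_x(z)\ge-C\eta\,\mathrm{dist}(z,B^*_x)\ \text{ everywhere}.\tag{7}$$

Let $k=0$. Move every face of $B^*$ inward by $2\tau\lambda/c_1$ and use $\theta(1)$. This raises $F$ by $O(\tau\lambda)$, while (3) and (7) give $R_\tau\le M\tau$.

Let $k>0$. By (1), $F$ has a unique minimizer $B^0$ among all layouts. All its boxes coincide, so it is not a packing, and $c_2=F^*-F(B^0)>0$. By convexity, $B^t=B^*+t(B^0-B^*)$ has $F(B^t)\le F^*-c_2t$.

Pair $B^t$ with $\theta(\eta)$ for $\eta=2\tau\lambda/(c_1t)$. At points of $B_x^*$ at distance at least $t$ from its boundary, $\ell_x\le M\tau$. Every other point of $B_x^t$ is within $Ct$ of both $\partial B_x^t$ and $B_x^*$. These points have $q_x$-measure $O(t^{k+1})$, and on them $\ell_x\le C\lambda$ by (3) and (7). Therefore
$$G_\tau\ge c_2t-C\lambda t^{k+1}-M\tau .$$
Choose $t=(c_2/(2C\lambda))^{1/k}$. For small $\tau$, the encoder realizes $B^t$ and $\eta\le1$, as required. ∎

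**Proof of the theorem.** For $k>0$, (4) and the two lemmas give
$$c\lambda^{-1/k}+\lambda\Delta_\tau\le G_\tau+\lambda\Delta_\tau\le F^*-F(\phi_\tau)\le A\Delta(\phi_\tau)^{1/(k+1)}\le A\Delta_\tau^{1/(k+1)}.$$
Keeping only the second term on the left gives $\Delta_\tau\le(A/\lambda)^{1+1/k}$. Keeping only the first gives $\Delta(\phi_\tau)\ge c\lambda^{-1-1/k}$. Substituting the upper bound back into the chain, and using Lemma 4, yields the orders of $G_\tau$ and $F^*-F(\phi_\tau)$.

For $k=0$, (4) and Lemma 3 give $(\lambda-A)\Delta_\tau\le-G_\tau$, and Lemma 4 gives $-G_\tau\le C\tau\lambda$. Both estimates follow once $\lambda\ge2A$.

In either case $F(\phi_\tau)\le F^*+o(1)$ and $\Delta(\phi_\tau)\to0$. Compactness of the sublevel sets of $F$ gives the last assertion. ∎

## Appendix C. Proof of Theorem 3

Unrestricted models with kernel proposals are flexible, so Theorem 2 applies to them. We need three more lemmas. Put $\rho(\phi)=\inf_\theta R_\tau(\theta,\phi)$.

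**Lemma 5.** *Maximizers of $\mathcal L_\tau$ exist, and $\lambda\Delta(\phi)\le\rho(\phi)\le3M\lambda\Delta(\phi)+M\tau$.*

*Proof.* For each $z$, minimize $\sum_xf_x(z)\ell_x$ over the compact set of score tables. The lexicographically first minimizer is measurable in $z$. The minimum is a Lipschitz function of $(f_x(z))_x$, so $\rho$ is continuous in $(\mu,\sigma)$. Since $F$ has compact sublevel sets, $\rho+F$ attains its minimum.

The lower bound follows from $R_\tau\ge\lambda\Delta$. For the upper bound, choose at each $z$ a sequence maximizing $f_x(z)$. Along it, give the next token a score $2\tau\lambda<1$ above the common score of the other tokens. Use uniform scores at all other prefixes. By (3), the chosen sequence has loss at most $M\tau$, and every other sequence has loss at most $3M\lambda$. ∎

For a layout, let $P$ be the set where exactly two of the $f_x$ are positive. Denote these two values by $f^+\ge f^-$.

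**Lemma 6.** *Let $k>0$, let $B^*$ be a packing, and consider layouts $B^*+h$ with $h\to0$.*

*(i) For each face contact $\kappa=(x,y,j)$, $\ \int\min(f_x,f_y)=(\omega_\kappa+o(1))\,\delta_\kappa(h)^{k+1}$.*

*(ii) For each $\epsilon\in(0,1)$ there is $\epsilon'>0$ such that, for all small $h$, some set $U\subset P$ satisfies $f^-\le(1-\epsilon')f^+$ on $U$ and $\int_Uf^-\ge(1-\epsilon)W(h)$.*

*Proof.* Only contacts with $\delta=\delta_\kappa(h)>0$ matter. On their overlap, write $z_j=a_{yj}+s\delta$ with $s\in(0,1)$. Uniformly in $(s,\zeta)$,
$$\delta^{-k}f_x\to\alpha_x(\zeta)(1-s)^k,\qquad\delta^{-k}f_y\to\alpha_y(\zeta)s^k .$$
For $\zeta\in S_\kappa$, the two limits cross at a single $s$, where their value is $(\alpha_x^{-1/k}+\alpha_y^{-1/k})^{-k}$. The integral of their minimum over $s$ is this value divided by $k+1$. This proves (i).

For (ii), choose a compact set $T_\kappa\subset(0,1)\times S_\kappa$ that avoids the crossing points and carries more than a fraction $1-\epsilon$ of the limiting integral. On $T_\kappa$, both limits are positive and their ratio is bounded away from $1$.

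The projection of $T_\kappa$ onto the common face is a compact subset of the interior of $B_x^*\cup B_y^*$. It is therefore at positive distance from all other boxes. For small $h$, exactly $f_x$ and $f_y$ are positive on the image of $T_\kappa$ in the latent space. In particular, the images for different contacts are disjoint. Let $U$ be their union. ∎

**Lemma 7.** *Let $k>0$. For every optimal packing $B^*$ and admissible $h$,*
$$\liminf\lambda^{1/k}G_\tau\ge-\nabla F(B^*)\cdot h-2W(h).$$

*Proof.* Use the layout $B^*+th$ with $t=\lambda^{-1/k}$, so that $\lambda t^{k+1}=t$. If $z$ lies in two boxes, then in each coordinate that separates them in $B^*$, it is within $O(t)$ of an endpoint of both. Both densities are then $O(t^k)$.

Let $E$ be the set of points lying in at least three boxes, or in two boxes that are not in face contact in $B^*$. For small $t$, two intersecting boxes that are not in face contact have at least two separating coordinates in $B^*$. Also, three boxes cannot be pairwise in face contact in the same coordinate. Thus every point of $E$ is within $O(t)$ of endpoints in two different coordinates, and $\mathrm{vol}(E)=O(t^2)$. Uniform scores on $E$ contribute $O(\lambda t^{k+2})=o(t)$ to $R_\tau$.

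At a point in exactly one box, use one-hot scores along the corresponding sequence. At a point outside $E$ in two boxes, say with $f_x\ge f_y$, put $\gamma=\tau(\lambda+\sqrt\lambda)$. At the first position where $x$ and $y$ differ, give their tokens the scores $(1+\gamma)/2$ and $(1-\gamma)/2$. Use one-hot scores elsewhere along both sequences.

For small $\tau$, one margin of $y$ equals $-\gamma$, and all other margins of $x$ and $y$ are at least $\gamma$. By (3) and Lemma 6(i),
$$R_\tau\le(2\lambda+\sqrt\lambda)\,t^{k+1}\big(W(h)+o(1)\big)+Me^{-\sqrt\lambda}+o(t)=2tW(h)+o(t).$$
Combine this with $F(B^*+th)=F^*+t\nabla F(B^*)\cdot h+o(t)$. ∎

**Proof of (a).** Lemma 7 and Theorem 2 give $\Gamma<\infty$. A small multiple of $B^0-B^*$, with $B^0$ from Lemma 4, shows that $\Gamma>0$. On $[0,\infty)$, the function $\psi(D)=\Gamma D^{1/(k+1)}-2D$ has the unique maximizer
$$D_*=\Big(\frac\Gamma{2(k+1)}\Big)^{1+1/k},\qquad\text{with }\psi(D_*)=2kD_* .$$
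Rescaling $h$ in Lemma 7 gives $\liminf\lambda^{1/k}G_\tau\ge\psi(D_*)$.

By Theorem 2, it suffices to treat sequences of temperatures along which the optimal layouts are $B^*+h_\tau$, with $B^*$ an optimal packing and $h_\tau\to0$. Write
$$W=W(h_\tau),\qquad D_\tau=\lambda^{1+1/k}W,\qquad r=\sum_xf_x\ell_x,\qquad R=\int r\,dz=R_\tau(\theta_\tau,\phi_\tau).$$

At the first position where two sequences $x$ and $y$ differ, they have a pair of opposite margins. Convexity of $\ell$ gives $\ell_x+\ell_y\ge2\lambda$. So on $P$, if $x$ is the sequence with $f_x=f^+$,
$$r-2\lambda f^-\ge(f^+-f^-)\,\ell_x\ge0.\tag{8}$$
With Lemma 6(ii), this gives
$$R\ge2\lambda\int_Pf^-\ge(2-o(1))\lambda W.\tag{9}$$
Since $R=O(\lambda^{-1/k})$ by (4) and Theorem 2, $D_\tau$ is bounded.

Convexity of $F$ and homogeneity in (2) give $F^*-F(\phi_\tau)\le-\nabla F(B^*)\cdot h_\tau\le\Gamma W^{1/(k+1)}$. Hence, by (4) and (9),
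$$\psi(D_*)-o(1)\le\lambda^{1/k}G_\tau\le\Gamma D_\tau^{1/(k+1)}-\lambda^{1/k}R\le\psi(D_\tau)+o(1).$$
It follows that $D_\tau\to D_*$, $\ \lambda^{1/k}G_\tau\to2kD_*$ and $R\sim2\lambda W$. Then (9) also gives
$$\int_P(r-2\lambda f^-)=o(\lambda W).\tag{10}$$

It remains to show that both error rates are asymptotic to $W$. Fix $\epsilon$ and take $U$ from Lemma 6(ii). First,
$$\Delta_\tau\ge\Delta(\phi_\tau)\ge\int_Uf^-\ge(1-\epsilon)W.$$

On $U$, the error density $\sum_xf_x\mathbb I[m_x\le0]$ equals $f^-$ if the more likely sequence is decoded. Otherwise it is at most $f^-+f^+$, and (8) gives $f^+\le(r-2\lambda f^-)/(\epsilon'\lambda)$. Off $U$, the error density is at most $r/\lambda$. By (8) and (10),
$$\Delta_\tau\le\int_Uf^-+o(W)+\frac1\lambda\Big(R-2\lambda\int_Uf^-\Big)\le(1+\epsilon+o(1))W .$$
Letting $\epsilon\to0$ completes the proof. ∎

**Proof of (b).** Margins never exceed $1$. With $R^0=\sum_xp_x|x|(|V|-1)\ell(1)$, every model therefore satisfies
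$$R_\tau(\theta,\phi)\ge R^0+(\lambda-\ell(1))\Delta(\theta,\phi).$$
An optimal packing with one-hot scores has $R_\tau=R^0$. Comparing with it and applying Lemma 3, we get
$$(\lambda-\ell(1))\Delta_\tau\le F^*-F(\phi_\tau)\le A\Delta_\tau .$$
Since $\ell(1)\le\tau^{-1}e^{-1/\tau}\le1/e$, the condition $\lambda>A+1/e$ forces $\Delta_\tau=0$ and $F(\phi_\tau)=F^*$.

Now take the uniform kernel and prior. Put $v_x=2^{-d}\mathrm{vol}(B_x)$, so that $F=-\sum_xp_x\log v_x$. Cutting the cube into slabs shows that $F^*\le-\sum_xp_x\log p_x$.

Let $\varepsilon_x$ be the error probability of an optimal decoding rule on $x$. Then $\sum_xp_x\varepsilon_x=\Delta(B)$. The decoding regions are disjoint, so $\sum_xv_x(1-\varepsilon_x)\le1$. Using both $\log(v_x/p_x)\le v_x/p_x-1$ and $\log(v_x/p_x)\le\log(1/p_{\min})$,
$$F^*-F(B)\le\sum_x\Big[(1-\varepsilon_x)(v_x-p_x)+p_x\varepsilon_x\log\frac1{p_{\min}}\Big]\le\Big(1+\log\frac1{p_{\min}}\Big)\Delta(B).$$
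So $A=1+\log(1/p_{\min})$ is valid. As $\log4>1+1/e$, the condition $\tau\le p_{\min}/4$ suffices. ∎

**Proof of (c).** Put $\Lambda=\log\lambda$ and take $\tau$ small. Here
$$F=\tfrac12\sum_{x,j}p_x\big(\mu_{xj}^2+\sigma_{xj}^2-1-2\log\sigma_{xj}\big),\qquad q_x=e^{-Q_x}/Z_x,$$
where $Q_x=\sum_j(z_j-\mu_{xj})^2/(2\sigma_{xj}^2)$ and $Z_x=(2\pi)^{d/2}\prod_j\sigma_{xj}$. Let $\bar q(z)$ be the second largest of the values $q_x(z)$. Every encoder satisfies
$$p_{\min}\int\bar q\le\Delta(\phi)\le\int\bar q.\tag{11}$$
Indeed, any rule misses one of the two sequences with the largest $q_x(z)$, and choosing the largest gives the upper bound. Below, unprimed quantities refer to $\phi_\tau$.

*Preliminary bounds.* Fixed distinct means with all $\sigma_{xj}=1/\Lambda$ give $\Delta\le Ce^{-c\Lambda^2}$ and $F\le d\log\Lambda+C$. By Lemma 5 and optimality, $F(\phi_\tau)+\lambda\Delta(\phi_\tau)\le C\log\Lambda$. Hence
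$$\mu_{xj}^2,\quad|\log\sigma_{xj}|,\quad|\log Z_x|,\quad\lambda\int\bar q\qquad\text{are all at most }C\log\Lambda.\tag{12}$$

We claim that $\bar q\le\lambda^{-1/2}$ everywhere. Otherwise two densities exceed $\lambda^{-1/2}$ at some $z_0$, and by (12) both have $Q(z_0)\le\Lambda$. On the ball of radius $\Lambda^{-1/2}\min_{x,j}\sigma_{xj}$ around $z_0$, each of these two exponents grows by at most $2$. Then $\int\bar q\ge\lambda^{-1/2}\Lambda^{-C}$, contradicting (12).

It follows that some $\sigma_{xj}$ is at most $1/2$. Otherwise (12) would give $q_x(0)\ge\Lambda^{-C}$ for all $x$, contradicting the claim.

*Upper bound.* Fix $T$ with $6Me^{-T/2}/p_{\min}=1/2$. Form $\phi'$ by dividing all variances by $u=1+T/\Lambda$. This raises $F$ by at most $dT/(2\Lambda)$. By (12),
$$q'_x=u^{d/2}Z_x^{u-1}q_x^u\le2q_x^u .$$
The claim then gives $\bar q'\le2\bar q^{\,u}\le2e^{-T/2}\bar q$. By Lemma 5 and (11), $\rho(\phi')\le\frac12\rho(\phi_\tau)+M\tau$. Optimality of $\phi_\tau$ now yields
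$$\lambda\Delta_\tau\le\rho(\phi_\tau)\le dT/\Lambda+2M\tau .$$

*Lower bound.* Choose $\sigma_{xj}\le1/2$, and form $\phi'$ by dividing only this variance by $u=1-1/\Lambda$. Then
$$F(\phi')-F(\phi_\tau)=\frac{p_x}2\Big(\frac{\sigma_{xj}^2}{\Lambda-1}+\log u\Big)\le-\frac{p_{\min}}{4\Lambda}.$$
For every $y$ we have $q'_y\le e^{-uQ_y}/Z_y=Z_y^{u-1}q_y^u\le2q_y^u$, so again $\bar q'\le2\bar q^{\,u}$.

Where $\bar q\ge\lambda^{-8}$, we have $\bar q^{\,u}\le e^8\bar q$. Elsewhere, $\bar q^{\,u}\le\bar q^{\,3/4}\le\lambda^{-2}\bar q^{\,1/2}$. By (12), $\int\bar q^{\,1/2}\le\sum_y\int q_y^{1/2}\le\Lambda^C$. Optimality, Lemma 5 and (11) give
$$\frac{p_{\min}}{4\Lambda}\le\rho(\phi')\le C\lambda\Delta(\phi_\tau)+\frac{\Lambda^C}\lambda+M\tau .$$
The last two terms are $o(1/\Lambda)$. Hence $\Delta_\tau\ge\Delta(\phi_\tau)\ge c/(\lambda\Lambda)$, which matches the upper bound. ∎
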